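# Which Theories Can E-matching Decide? A Characterisation of Complete and Terminating Axiomatisations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifiers add theories to SMT solvers by supplying quantified axioms with triggers. Such an axiomatisation decides its theory if it is sound, instantiation-complete and instantiation-terminating. We determine exactly when these three properties can be achieved together. We work in the operational model of Ge, Garcia and Summers, which we extend with linear integer arithmetic, and we allow auxiliary sorts and symbols.

A theory over a finite signature has such a finite axiomatisation if and only if it is stably infinite and the integer solutions of its ground queries are effectively Presburger-definable. Without arithmetic, these are exactly the decidable, stably infinite theories. Termination holds for every ground input and every order of solver steps, with no fairness assumption. It follows that finite sets and multisets with cardinality, over an infinite element sort, have such axiomatisations, and that sequences with concatenation and length, over two or more elements, do not. Our construction establishes existence and is not intended to be efficient.

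## 1 Introduction

Verifiers such as Dafny and Viper describe sets, sequences and other program features by quantified axioms. *Triggers* tell the solver's E-matching engine when to instantiate each axiom. The author of an axiomatisation faces two opposed risks: restrictive triggers lose proofs, and permissive triggers cause matching loops.

Ge, Garcia and Summers [10] gave an operational semantics in which the second risk can be ruled out by proof. Their notion of termination is demanding. It covers every ground input and every order of solver steps, including runs that postpone an instantiation forever or continue after a conflict. They proved it for an axiomatisation of sets. They left completeness and theory reasoning to future work, and omitted cardinality because it needs arithmetic.

Behind these tasks lies a more basic question: *for which theories does a complete and terminating axiomatisation exist at all?* Earlier work gives sufficient conditions and individual examples [2, 8, 17]. When an attempt fails, these results do not say whether better axioms would succeed.

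This paper answers the question for theories over finite signatures, with auxiliary symbols allowed. We make three contributions.

1. We characterise the theories that have a sound, complete and terminating axiomatisation, with or without built-in integer arithmetic (Theorem 1). Without arithmetic, the conditions are decidability and stable infiniteness, the usual requirements of Nelson–Oppen combination [20].
2. We construct a *scaffold*: axioms that generate a workspace of any prescribed computable size, yet terminate under every schedule and on every input, even one that constrains their own auxiliary symbols (Theorem 2).
3. We settle the question for the three standard collection types over built-in integers. The answer is positive for sets and multisets with cardinality. It is negative for sequences with length, already on an easily decided family of queries (Sec. 7).

The closest precedent is a theorem of Bourgaux et al. [4] on the database chase, from which we take the plan of enumerating orderings of the input and running a machine on each. Their termination argument needs fairness, so it does not apply here. We compare the two in Sec. 8.

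## 2 Problem Statement

It is easy to encode a computation in quantified axioms. The difficulty is to make it stop. Three examples show the obstacles.

**Example 1 (inputs can corrupt auxiliary data).** A common way to limit unfolding is a fuel argument [1]:

    ∀k,x. [f(succ(k),x)]  f(succ(k),x) = f(k,g(x))

On the input succ(c) = c, f(c,a) = b, this axiom is instantiated with x = a, g(a), g(g(a)), and so on. The fuel is cyclic and never runs out. An input can corrupt an encoded tape or counter in the same way.

**Example 2 (checks can be postponed).** Suppose one axiom extends lists of input terms and another discards lists with a repeated entry. A run may instantiate the first forever and never use the second. Even a contradiction does not help, because the semantics does not force a run to stop at a conflict.

**Example 3 (arithmetic is invisible).** Triggers cannot mention + or ≤. Given len(u) = c and inequalities that force c to be 57, the axioms can match len(u), but cannot match the inequalities.

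The first two obstacles can be overcome. The third leads to a real limitation.

## 3 An Operational Semantics with Arithmetic

### 3.1 Preliminaries

Signatures are finite and many-sorted, and predicates have positive arity. A signature may include the sort Int with the *arithmetic symbols* 0, 1, +, ≤, which always have their standard meaning. All its other symbols are *uninterpreted*, meaning that the solver has no built-in knowledge of them. Free constants are not counted as part of a signature.

A *theory* T is a non-empty class of Σ-structures. A *query* is a finite set of ground literals over Σ and free constants.

An *axiomatisation* W is a finite set of ground literals and quantifiers over a signature Σ′ ⊇ Σ. As in [10], a quantifier body is a conjunction of clauses whose disjuncts are literals or nested quantifiers. Each trigger set mentions all the quantified variables. Each of its terms contains a variable and an uninterpreted symbol, and contains no interpreted symbol.

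### 3.2 States and Transitions

A state consists of the current quantifiers, the current clauses, a history of instantiations, and a set E of ground equations and disequations (the *E-interface*). Atoms count as terms, but never occur as arguments. The literals P(t̄), ¬P(t̄) and *false* are stored as P(t̄) = ⊤, P(t̄) = ⊥ and ⊤ = ⊥. Every E contains ⊤ ≠ ⊥.

The *known* terms, and the equivalence ∼ on them, are the least such that:

- all subterms of literals of E are known;
- the sides of each equation of E are related by ∼;
- if f(t̄) is known and t̄ ∼ ū, then f(ū) is known and f(t̄) ∼ f(ū).

We count the sides of a disequation as known, following Example 1 of [10]. An induction on these rules, applied to all subterms at once, gives a standard fact:

> **(K)** For every known term f(t̄), some literal of E has a subterm f(ū) with ū ∼ t̄.

An equation *holds* if its sides are related by ∼. A disequation *holds* if it is in E up to ∼ and symmetry. A clause is *verified* if one of its disjuncts holds or is a current quantifier. An *interface term* is a known Int-term that is headed by an uninterpreted symbol, or is an argument of a known term so headed.

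**Definition 1 (Runs).** A run from L starts with the quantifiers of W, with no clauses or history, and with L and the ground literals of W in E. It uses the following steps in any order.

- **(inst)** Choose a current quantifier and a substitution θ that makes one of its trigger sets known and is not pointwise ∼ to an earlier instantiation of that quantifier. Record θ. Add the unit clauses of the instance to E or to the current quantifiers, and add its other clauses to the current clauses.
- **(split)** Assume a non-empty set of disjuncts of unverified clauses.
- **(arith)** Choose known Int-terms t, u such that neither t = u nor t ≠ u holds, and add one of these to E.
- **(bot)** Stop, if E is unsatisfiable.
- **(sat)** Stop, if E is satisfiable, all clauses are verified, (inst) does not apply, and (arith) applies to no two interface terms.

Satisfiability of E is modulo arithmetic and uninterpreted functions. A state in which (sat) applies is *saturated*, and a run that reaches one is *saturating*.

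Without Int, these are the transitions of [10]. Rule (arith) abstracts the exchange of equalities with an arithmetic solver. A run represents one branch of the solver's search.

### 3.3 The Characterisation

**Definition 2.** An axiomatisation W of T is

- *sound* if every structure in T expands to a model of W, ignoring triggers;
- *complete* if every query that has a saturating run is T-satisfiable;
- *terminating* if every run from every finite set of ground literals over Σ′ and free constants is finite.

When all three hold, a query is T-satisfiable exactly when some run saturates, and a finite search determines whether one does (Lemma 1).

**Definition 3.** T is *stably infinite* if every T-satisfiable query stays T-satisfiable when we add any number of new constants of sorts other than Int, with disequations between those of the same sort. For first-order theories without Int, compactness makes this the usual notion.

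For a tuple c̄ of free integer constants, let Sol(L, c̄) be the set of values that c̄ takes in the T-models of L. T is *effectively semilinear* if an algorithm maps each query L and tuple c̄ to a Presburger formula defining Sol(L, c̄).

**Theorem 1 (Characterisation).** *A theory over a finite signature Σ has a sound, complete and terminating axiomatisation if and only if it is stably infinite and effectively semilinear. The axiomatisation can be chosen without nested quantifiers, and without arithmetic if Σ has none.*

When c̄ is empty, defining Sol(L, c̄) amounts to deciding L. This gives the following special case.

**Corollary 1.** *A theory over a finite signature without Int has a sound, complete and terminating axiomatisation if and only if it is stably infinite and satisfiability of its queries is decidable.*

## 4 What Triggers Cannot See

The two conditions are necessary because some literals cannot influence matching. Disequations between new constants are of this kind. So are suitable inequalities that fix the values of integer constants.

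Let o be a new integer constant, and write j·o for a sum of j ≥ 1 copies of o. For a non-empty tuple c̄ and integers ī, the set Pin(c̄, ī) contains 1 ≤ 1, o ≤ 1 and 1 ≤ o. For each c in c̄ with intended value i, it also contains

    c + j·o ≤ k·o   and   k·o ≤ c + j·o,   for some j, k ≥ 1 with k − j = i.

For the empty tuple, Pin is empty.

**Proposition 1.** *Let W be a sound and terminating axiomatisation of T.*

*(a) From L and c̄ one can compute a Presburger formula ψ that is true on Sol(L, c̄), such that L ∪ Pin(c̄, ī) has a saturating run whenever ψ(ī) is true.*

*(b) If W is complete, then T is stably infinite.*

If W is complete, the formula in (a) defines Sol(L, c̄) exactly. Proposition 1 therefore gives the "only if" direction of Theorem 1. Its proof is in Appx. A.

## 5 A Scaffold that Terminates on Every Input

Fix Σ and a total computable function F : ℕ → ℕ. The scaffold S_F enumerates repetition-free lists of input terms. For a list of length n, it generates the numerals up to F(n).

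We write axioms as

    [u₁,…,u_j]  P₁ ∧ … ∧ P_k ⇒ C

with all variables universally quantified. The single trigger set consists of the bracketed terms *and* the premises. The body has a clause ¬P₁ ∨ … ∨ ¬P_k ∨ C′ for each conjunct C′ of C. Either the brackets or the premises may be absent.

The scaffold has four new sorts, Obj, List, Flag and Pos, and the following functions. Its other symbols are predicates.

    box  : σ → Obj   (one for each sort σ of Σ)
    nil, dead : List                        yes, no : Flag
    mem  : Obj × List → Flag                z   : List → Pos
    cons : Obj × List × Flag → List         s   : Pos → Pos
    up   : Obj × Obj × List × Flag → Flag   pos : List × Obj → Pos

### 5.1 Recording the Input

For each uninterpreted function f and predicate P of Σ, we copy the known facts into *graph predicates* on Obj.

    (R1) [f(ā)]  G_f(box ā, box f(ā))
    (R2) [P(ā)]  (¬P(ā) ∨ G⁺_P(box ā)) ∧ (P(ā) ∨ G⁻_P(box ā))

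When f is a constant, (R1) is a ground literal.

### 5.2 Enumerating Lists

A run can postpone instantiations, but it cannot postpone congruence closure. This suggests a way around Example 2.

**Idea 1.** *Create each list together with equations that make congruence closure discard it as soon as it has a repeated entry.*

Write x::l for cons(x, l, mem(x,l)).

    (L1) [box(a)]          mem(box(a), nil) = no
    (L2) [mem(x,l)]        cons(x,l,yes) = dead  ∧  mem(x, x::l) = yes
    (L3) [mem(y,l), x::l]  mem(y, x::l) = up(y,x,l,mem(y,l))
                           ∧  up(y,x,l,yes) = yes

If mem(x,l) is or later becomes equal to yes, then x::l merges with dead at once. The equations of (L3) pass membership on to longer lists, also without a further solver step.

### 5.3 Generating Numerals

Take a deterministic counter machine with counters 1, …, d, all initially zero, and initial state q₀. For n = 1, 2, … in turn, it computes F(n), counts this value down to zero, and increments counter 1. It never tests or decrements counter 1.

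Let h(k) be the value of counter 1 after k steps, and let K(n) be the least k with h(k) = n. Then K(n) ≥ max(n, F(n)).

Each list l has its own numerals z(l), s(z(l)), and so on. The following axioms assign numerals to its entries.

    (A1) [mem(x,l)]  suf(l, l, z(l))
    (A2)             suf(l, x::l′, p) ⇒ pos(l,x) = p ∧ at(l,x,p)
    (A3) [s(p)]      suf(l, x::l′, p) ⇒ suf(l, l′, s(p))

**Idea 2.** *Create numeral k + 1 only if numerals 0, …, h(k) are all values of pos(l, ·). A function on n objects has at most n values, whatever the input asserts.*

To use this we must compute h(k) reliably, although the input may contain false machine configurations. However, the input mentions only finitely many numerals.

**Idea 3.** *For each numeral m, rerun the machine from the start, with m as an extra argument of every fact. If the input does not mention m, it cannot forge these facts.*

Below, run_q(l,m,t,ā) records that the machine is in state q at time t with counters ā. The atom std(l,m,p) records that p was reached from z(l). In the tuple ā = (a₁,…,a_d), **the entry a₁ stands for the term pos(l,x)**, and the other entries are variables.

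    (C1) [mem(x,l)]          num(l, z(l))
    (C2) [num(l,m)]          std(l,m,z(l)) ∧ run_q₀(l,m,z(l),z(l),…,z(l))
    (C3) [std(l,m,p), s(p)]  std(l,m,s(p))

If state q increments counter i and moves to q′, we add:

    (C4) [run_q(l,m,t,ā), s(t), s(a_i)]  run_q′(l,m,s(t),ā[i↦s(a_i)])

If state q moves to q′ when counter i is zero, and otherwise decrements it and moves to q″, we add:

    (C5) [run_q(l,m,t,ā[i↦z(l)]), s(t)]  run_q′(l,m,s(t),ā[i↦z(l)])
    (C6) [run_q(l,m,t,ā[i↦s(a_i)]), std(l,m,a_i), s(t)]  run_q″(l,m,s(t),ā)

Finally, for each state q we add the only kind of axiom that creates a successor:

    (C7) [run_q(l,m,m,ā)]  num(l,m) ⇒ num(l,s(m))

### 5.4 Termination Theorem

An axiom *introduces* a symbol if that symbol heads a subterm of its body that is not a subterm of its trigger.

**Definition 4 (Passive Axioms).** A quantifier with one trigger set and no nested quantifiers is *passive* if:

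1. it introduces only z, arithmetic symbols, and predicates or Int-valued functions that belong neither to Σ nor to the scaffold;
2. it contains no equation of sort List; and
3. each of its variables has sort Obj, List or Pos, or is an argument of box in its trigger.

**Theorem 2 (Instantiation Termination).** *S_F together with any finite set of passive axioms is terminating. If the initial literals have n subterms, counting nil and dead, then every run has length at most (nⁿ·K(n))^O(1). The implied constant depends only on the axioms.*

The proof, in Appx. B, follows the method of [10]. It identifies a finite set of terms that represents every class an instantiation can use.

## 6 Deciding a Theory on the Scaffold

Let T be stably infinite and effectively semilinear. We add passive axioms that read off the facts about the entries of a list, compute their arithmetic consequences, and hand those to the arithmetic solver.

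### 6.1 Diagrams and Their Constraints

Enumerate effectively the atoms G(v_{i₁},…,v_{i_r}), where G is a graph predicate and v₀, v₁, … are variables. Let the *diagram* Δ_k be the set of atoms selected by the binary digits of k. In particular, Δ₀ is empty.

A diagram is *well-sorted* if its atoms give no variable two different Σ-sorts. In that case, let L_k be the following query. Read the variables as free constants, and the atoms as literals f(v̄) = v, P(v̄) and ¬P(v̄). Add disequations between distinct variables of the same sort, except for Int.

The *basic constraints* are

    false,    u = 1,    u + u′ = u″,    u ≤ u′ ∨ u″ ≤ u‴.

From k we compute a conjunction φ_k of basic constraints over variables u₀, u₁, …, with this property:

> **(∗)** Values for those u_i for which v_i is an Int-variable of Δ_k extend to a solution of φ_k if and only if L_k has a T-model that gives these values to the v_i.

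To obtain φ_k, take the Presburger formula for L_k. By quantifier elimination, write it as an existentially quantified positive combination of inequalities. Name its terms by new variables, using u + u = u for zero. Then give each subformula a new variable b, and impose:

- b ≤ 0 ∨ t ≤ t′ for an inequality t ≤ t′;
- b ≤ b₁ and b ≤ b₂ for a conjunction;
- b ≤ b₁ ∨ b ≤ b₂ for a disjunction;
- 1 ≤ b for the whole formula.

If Δ_k is not well-sorted, let φ_k be *false*. If Σ has no Int, then φ_k is empty or *false*, and we use no other basic constraint.

The following relations on ℕ are decidable:

- Ext_G(k, ī, k′) says that Δ_{k′} = Δ_k ∪ {G(v_ī)};
- Occ(k, i) says that v_i occurs in Δ_k;
- Con_γ(k, ī) says that γ(u_ī) is a conjunct of φ_k, for each basic constraint γ.

Every decidable relation on ℕ is the interpretation of a predicate in the least Herbrand model of a finite set of definite Horn clauses over 0 and s [16, §9]. Let Π be such a set for all the relations above.

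Call a true Ext, Occ or Con fact *n-relevant* if its diagrams use only v₀, …, v_{n−1}. There are finitely many such facts, and we can list them. Search for a Π-derivation of each, and let F(n) be the largest number occurring in the derivations found. Then F is total and computable.

### 6.2 The Axiomatisation

The axiomatisation W_T consists of S_F and three further groups of axioms.

The first group certifies that a list has no repetition. In (D1), the disjunct a = b is omitted when a and b have different sorts.

    (D1) [box(a), box(b)]  a = b ∨ neq(box(a), box(b))
    (D2) [mem(x,nil)]      out(x,nil) ∧ live(nil)
    (D3) [y::l]            out(x,l) ∧ neq(x,y) ⇒ out(x, y::l)
    (D4) [x::l]            live(l) ∧ out(x,l) ⇒ live(x::l)

The second group, (H), runs Π on the existing numerals. For each clause of Π, give every predicate an extra first argument l and replace 0 by z(l). Then add the premise num(l,z(l)), and a premise num(l,t) for each argument t of sort Pos.

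The third group reads a diagram and asserts its constraints. It uses a function val : List × Pos × Pos → Int.

    (E1) live(l) ⇒ diag(l, z(l))
    (E2) diag(l,k) ∧ Ext_G(l,k,p̄,k′) ∧ G(ȳ) ∧ ⋀_i at(l,y_i,p_i) ⇒ diag(l,k′)
    (E3) diag(l,k) ∧ Occ(l,k,p) ∧ at(l,box(a),p) ⇒ val(l,k,p) = a    (a : Int)
    (E4) diag(l,k) ∧ Con_γ(l,k,p̄) ⇒ γ(val(l,k,p₁), …, val(l,k,p_r))

If Σ has no Int, we omit val and (E3).

Every axiom in these three groups is passive, so W_T is terminating by Theorem 2. The next result, proved in Appx. C, finishes the proof of Theorem 1.

**Theorem 3.** *If T is stably infinite and effectively semilinear, then W_T is sound and complete for T.*

## 7 Sets, Multisets and Sequences

Consider finite sets with the twelve operations of [10] and cardinality. Consider also finite multisets with empty, singleton, multiplicity, sum, union, intersection, difference, inclusion and cardinality.

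**Corollary 2.** *Over an infinite element sort other than Int, both theories have sound, complete and terminating axiomatisations.*

*Proof.* All sorts are infinite, so both theories are stably infinite. Effective semilinearity follows from a known reduction [21], which we recall.

Flatten the query. For each literal that denies a pointwise condition, such as a negated inclusion, add an element constant at which the condition fails. Split into cases according to which element constants are equal.

With d collection constants, each element has a vector of multiplicities in ℕ^d (in {0,1}^d for sets). The query puts Presburger conditions on the integer constants and on the vectors of the named elements. It requires every other vector to lie in a Presburger set V that contains zero. The cardinalities are the coordinates of the sum of all vectors. The unnamed elements can contribute exactly the finite sums of members of V, and these form an effectively Presburger-definable set [11, 21]. Now apply Theorem 1. ∎

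For sequences, a single word equation is enough to cause failure. Let L_seq be

    u·v = v·u,   u = ⟨a⟩·⟨b⟩·w,   a ≠ b,
    len(u) = c,   len(v) = d,   1+1 ≤ c,   1 ≤ d.

**Corollary 3.** *Let T be the theory of finite sequences over at least two elements, in any finite signature that includes concatenation, singleton and Int-valued length. For every sound and terminating axiomatisation of T, there are coprime i and j such that the unsatisfiable query L_seq ∪ Pin((c,d),(i,j)) has a saturating run. In particular, no such axiomatisation is complete.*

*Proof.* Two words commute exactly when they are powers of a common word [18]. Since u starts with two different letters, that word has length at least two. Conversely, any word starting with ⟨a⟩·⟨b⟩ will serve. Hence

    Sol(L_seq,(c,d)) = {(i,j) : i, j ≥ 1 and gcd(i,j) > 1}.

This set is not Presburger-definable, since the primes can be defined from it and are not ultimately periodic. So the formula ψ of Proposition 1(a) is true at some (i,j) outside it. The pinned query has a saturating run. Its literals are therefore arithmetically consistent, which gives i ≥ 2 and j ≥ 1. ∎

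These queries can be decided by computing a gcd, so undecidability is not the cause of the failure.

The same argument applies to the integers with a divisibility predicate. Its queries are decidable [15], but it is not effectively semilinear, so it has no sound, complete and terminating axiomatisation over built-in Int. By Corollary 1, it does have one if its sort and all its operations are presented as uninterpreted.

## 8 Related Work

Dross et al. [8] formalise triggers and show that a sound, complete and terminating axiomatisation yields a decision procedure. The search tree in Lemma 1 is in the spirit of their instantiation trees. Bansal et al. [2] decide local theory extensions by E-matching. Lynch and Miner [17] obtain complete triggers for clause sets saturated under resolution, with termination under conditions on the ordering. These works show how to use suitable axioms, whereas we determine when suitable axioms exist. Our semantics and notion of termination come from Ge, Garcia and Summers [10].

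Bourgaux et al. [4] show that existential rules with a terminating standard chase express every decidable homomorphism-closed query. Their chase is fair, and it skips a rule whose conclusion already has a witness. E-matching in the model of [10] has neither feature. In the second respect it resembles the Skolem chase, whose terminating rule sets express only polynomial-time queries [19].

Our constant dead plays a role like the emergency brake of Krötzsch et al. [13]. That brake relies on fairness to be pulled [5], while ours acts through congruence closure. Expressing an implication by two equations, as in (L3), is a known encoding [6]. We use it so that the implication cannot be postponed.

Finite axiomatisability with auxiliary symbols is a classical subject [3, 7], but those results do not control trigger-based instantiation. Reduction to arithmetic is an established way to decide and combine theories of data structures [12, 21, 22]. Proposition 1 shows that every sound, complete and terminating axiomatisation yields such a reduction.

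Lin and Majumdar [14] showed that the lengths of the solutions of a word equation need not be Presburger-definable, and L_seq is a variant of their example. A recent preprint of Gambhir [9] shows that word equations with length constraints are undecidable. That result also rules out a decision procedure for all sequence queries. Corollary 3 does not depend on it, and locates a failure within a decidable family.

## 9 Conclusion and Future Work

In the model studied here, and with auxiliary symbols, E-matching can decide every decidable, stably infinite theory over a finite signature without built-in arithmetic. It needs no assumption about the solver's schedule. With built-in arithmetic, effective semilinearity takes the place of decidability. This separates sets and multisets from sequences.

Our axiomatisations enumerate orderings of the query's terms, so they are far too expensive for practical use. The main remaining task is to determine which theories have efficient ones. Other background theories, and solvers that permit arithmetic in triggers, lie outside our results.

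## A Proving the Necessary Conditions

**Lemma 1 (Search Tree).** *Let W be sound and terminating. From a query L one can compute finitely many saturating runs, with final E-interfaces E₁, …, E_r, such that every T-model of L has an expansion satisfying some E_j.*

*Proof.* Build a tree of states from the initial state. A state is a leaf if (bot) or (sat) applies. Otherwise use the first of these cases that applies.

- If some clause is unverified, create one child for each of its disjuncts.
- If some instantiation is enabled, perform it to obtain a single child.
- Otherwise two interface terms are undecided. Create the two (arith) children.

These choices are effective. By (K) there are finitely many classes, congruence closure computes them, and satisfiability of E is decidable. Every branch is a run, so the tree is finite by König's lemma. Take the branches that end in saturated states.

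Expand a T-model of L to a model of W. If it satisfies the quantifiers, clauses and literals of an inner state, it satisfies those of some child. It therefore satisfies a leaf, and that leaf must be saturated. ∎

Given a run from L, call a term *new* if it contains a free constant that does not occur in L.

**Lemma 2 (Replay).** *Suppose a run from L saturates with E-interface E. Let X be a finite set of disequations between new terms and of new atoms t ≤ u. Assume that X contains no uninterpreted symbol, and that each subterm of X is new or occurs in L. If E ∪ X is satisfiable, then the same steps form a saturating run from L ∪ X.*

*Proof.* The only equations contributed by X relate new atoms to ⊤, and atoms are never arguments. Induction on the closure rules therefore gives two facts at each stage.

- Apart from atoms, no new term is ∼ to a term that is not new.
- On terms that are not new, X does not change which are known or which literals hold.

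So every step of the run remains applicable. By (K) and the first fact, no known term headed by an uninterpreted symbol is new. Hence X adds no match and no interface term. Since E ∪ X is satisfiable, the last state is saturated. ∎

**Proof of Proposition 1.** (a) If c̄ is non-empty, first add 1 ≤ 1 to L. This literal belongs to Pin and does not change Sol(L, c̄). Compute E₁, …, E_r by Lemma 1.

For each j, the values of c̄ in the models of E_j are effectively Presburger-definable. To see this, eliminate the uninterpreted symbols by Ackermann's reduction, enumerate the equality patterns on the sorts other than Int, and existentially quantify the remaining integers. Let ψ be the disjunction of these r formulas.

By Lemma 1, ψ is true on Sol(L, c̄). If ψ(ī) is true, then some E_j ∪ Pin(c̄, ī) is satisfiable, with o = 1. Apply Lemma 2 to the literals of Pin that contain o.

(b) A T-satisfiable query L has a saturating run by Lemma 1. Let E be its final E-interface, and let X be the disequations of Definition 3. Enlarging the sorts of a model of E shows that E ∪ X is satisfiable. By Lemma 2, L ∪ X has a saturating run. By completeness, it is T-satisfiable. ∎

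## B Proving Instantiation Termination

Fix an input. Let I consist of the subterms of the initial literals together with nil and dead, and let n = |I|.

Lemmas 3–6 concern an arbitrary finite prefix of a run. The words "known" and "class", and the relation ∼, refer to its last E-interface, which may be inconsistent.

A known term f(t₁,…,t_r) *represents* the *node* f([t₁],…,[t_r]), where [t] is the class of t. The *value* of this node is the class of the term. A node is *born* at the first stage at which a term representing it is known.

A class is *old* if it contains a term of I, and *fresh* otherwise. A node with a fresh argument or value is not represented in I.

**Lemma 3 (Origins).** *A node that is not represented in I is represented by a term uθ, where θ is an instantiation of some axiom made in the run, and u is a subterm of its body but not of its trigger. All nodes represented in the instantiated trigger are born strictly earlier.*

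*Proof.* By (K), the node is represented by a subterm t of a literal added at its birth. An (arith) step adds only known terms, so this literal comes from an instance θ, directly or by a split. The instantiated trigger was known before that step, and so were all subterms of the values of θ. The term t was not known then, so it has the stated form. ∎

Define the following finite sets of well-sorted terms.

    B_Obj  = {t ∈ I of sort Obj} ∪ {box(t) : t ∈ I}
    B_List = {x₁::…::x_j::t : 0 ≤ j ≤ n, x_i ∈ B_Obj, t ∈ I}
    B_Pos  = {t, s(t) : t ∈ I of sort Pos}
             ∪ {pos(l,x), s^k(z(l)) : l ∈ B_List, x ∈ B_Obj, k ≤ K(n)}

**Lemma 4 (Objects).** *The arguments of every node headed by box, or by an uninterpreted symbol of Σ, are old. Every Obj-class meets B_Obj, so there are at most n such classes.*

*Proof.* No quantifier introduces an uninterpreted symbol of Σ. By Lemma 3, nodes with such a head are represented in I, so their arguments and values are old. Only (R1) and (R2) introduce box, and they apply it to those arguments and values. No other Obj-valued symbol is introduced. ∎

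**Lemma 5 (Lists).** *Every List-class meets B_List.*

*Proof.* For a List-class C, let Av(C) be the set of Obj-classes Y such that mem(Y,C) is a node whose value does not contain yes.

Let C be fresh. Every equation of sort List in E is initial or has dead as a side, so C contains no side of an equation. Its terms are therefore connected by congruence steps alone, and they all represent one node.

By Lemma 3, this node comes from (L2), the only axiom that introduces cons. The term cons(x,l,yes) of that instance is in the old class of dead, so the node is represented by x::l. Put X = [x] and D = [l].

We have mem(x,l) ≁ yes, since otherwise x::l ∼ dead. The same instance gives mem(x, x::l) ∼ yes. Thus X ∈ Av(D) and X ∉ Av(C).

Now let Y ∈ Av(C). The node mem(Y,C) has a fresh argument, so it comes from an axiom that introduces mem. It does not come from (L1), since nil is old. It does not come from (L2), since its value would then contain yes.

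So it comes from an instance of (L3) with y′ ∈ Y and x′::l′ ∈ C. Since C has only one node, l′ ∈ D. The trigger shows that mem(Y,D) is a node. If its value contained yes, the two equations of this instance would give mem(y′, x′::l′) ∼ yes, contrary to Y ∈ Av(C). Hence Y ∈ Av(D).

We have shown that Av(C) ⊊ Av(D). These sets have at most n members, so passing repeatedly from C to D reaches an old class in at most n steps. By congruence and Lemma 4, C contains a term of B_List. ∎

**Lemma 6 (Numerals).** *Suppose that an instance of the trigger of (C7) is known, with terms l and m, that [m] is fresh, and that s(m) is not known. Then m ∼ s^k(z(l)) for some k < K(n).*

*Proof.* Put Λ = [l] and M = [m]. Let P_j be the class of s^j(z(l)), for as long as these terms are known.

Since M is fresh, Lemma 3 shows that every node std(Λ,M,P) or run_q(Λ,M,P,…) comes from one of (C2)–(C6). By induction on birth, its third argument P is some P_j. Applied to the trigger of (C7), this gives M = P_k for some k.

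The sequence ends at P_k, because s(m) is not known. It also has no repetition. Indeed, P_i = P_j with i < j ≤ k would give P_k = P_{k−j+i}, whose successor is known.

We claim that every node run_q(Λ,M,P_j,A₁,…,A_d) has two properties.

1. After j steps the machine is in state q, with counter values c₁, …, c_d such that A_i = P_{c_i}.
2. For each j′ < j, the class P_{h(j′)} is the value of a node pos(Λ,·).

The proof is by induction on birth. Axiom (C2) gives the initial configuration. For (C4)–(C6), the run-node in the trigger was born earlier, so it describes the true configuration at some time j. Its first counter matches pos(l,x), which gives property 2 at time j + 1. For property 1, consider the three axioms.

- In (C4), the class P_{c_i} is replaced by P_{c_i+1}, as required.
- In (C5), the trigger gives P_{c_i} = P₀, so c_i = 0.
- In (C6), the std-term puts the value of a_i in some P_b. Then P_{c_i} = P_{b+1}, so c_i = b + 1, and the new counter value b is correct.

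This proves the claim.

Apply it to the trigger of (C7), whose first counter also matches pos(l,x). The classes P_{h(0)}, …, P_{h(k)} are all values of nodes pos(Λ,·). Since h starts at zero and grows by at most one in each step, these are the h(k) + 1 distinct classes P₀, …, P_{h(k)}. By Lemma 4, h(k) + 1 ≤ n. Hence k < K(n). ∎

**Proof of Theorem 2.** We first show, by induction along the run, that every Pos-class meets B_Pos. By (K), it suffices to consider a Pos-term that occurs in a literal added by a step and was not known before. Such a term has the form z(l) or pos(l,x), or is s(m) from an instance of (C7).

Lemmas 4 and 5 cover the first two forms. For the third, consider the state before the step. If [m] is old, then s(m) becomes ∼ to s(t) for some t ∈ I. If [m] is fresh, Lemmas 5 and 6 apply.

Let B = I ∪ B_Obj ∪ B_List ∪ B_Pos. Every quantified variable has sort Obj, List or Pos, or occurs in its trigger as an argument of box or of an uninterpreted symbol of Σ. So each instantiation, when it is made, is pointwise ∼ to a tuple from B.

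Two instantiations of one axiom cannot share this tuple, because ∼ only grows and the history would block the later one. There are no nested quantifiers. Hence the number N of instantiations is at most |B|^O(1).

Each split verifies at least one more clause, and verified clauses stay verified. So there are O(N) splits.

Every known Int-term is ∼ to a term of I or to uθ, for some instantiation θ in the run and some subterm u of the corresponding body. Each (arith) step decides a new pair of these O(n + N) terms. So there are O((n + N)²) such steps.

Finally, (bot) and (sat) end the run, and |B| ≤ (nⁿ·K(n))^O(1). ∎

## C Proving Soundness and Instantiation Completeness

### C.1 Soundness

Let 𝔐 ∈ T. We expand it to a model of W_T.

**Objects.** Obj is the disjoint union of the carriers of 𝔐, and the box functions are the inclusions. G_f is the graph of f. G⁺_P and G⁻_P contain the well-sorted tuples on which P is true and false, respectively. This satisfies (R1) and (R2).

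**Lists.** List consists of dead and the finite repetition-free sequences over Obj, which we call *proper*. The constant nil is the empty sequence. We write l[i] for entry i of l, counting from zero. Flag is {yes, no}.

- mem(x,l) is yes exactly when l = dead or x occurs in l.
- cons(x,l,b) is x followed by l if b = no, l is proper and x does not occur in l. Otherwise it is dead.
- up(y,x,l,b) is yes if b = yes, and is mem(y, x::l) otherwise.

Then mem(y,l) = yes implies mem(y, x::l) = yes, and (L1)–(L3) follow.

**Numerals.** Pos is ℕ ∪ {∞}, and s is the successor, with s(∞) = ∞. The predicates std and run_q are always true.

For proper l:

- z(l) = 0, and num(l,p) means p ∈ ℕ;
- suf(l,l′,p) means that p ≤ |l| and l′ is l without its first p entries;
- at(l,x,p) means that p < |l| and l[p] = x;
- pos(l,x) is the index of x in l, or ∞ if there is none.

For l = dead, the functions z and pos return ∞, the predicates num and at are always true, and suf(dead,l′,p) means p = ∞.

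Axioms (A1)–(A3) and (C1)–(C7) hold in both cases. For (A2) and (A3) with l proper, note that a suffix x::l′ of l is proper, so it really is x followed by l′.

**Distinctness.** Let neq be inequality, and let live(l) mean that l is proper. Let out(x,l) mean that l = dead or x does not occur in l. This satisfies (D1)–(D4).

**The program Π.** For a predicate Q of Π, let Q(l,p̄) be true if l = dead, or if p̄ consists of natural numbers and Q(p̄) is in the least model of Π. When l is proper, the num premises of an axiom in (H) force its Pos-variables into ℕ. So (H) is satisfied.

**Diagrams.** Let diag(l,k) mean that l is proper, k ∈ ℕ, Δ_k uses only variables v_i with i < |l|, and Δ_k is true under v_i ↦ l[i]. This satisfies (E1) and (E2).

If diag(l,k) is true, then Δ_k is well-sorted. Since the entries of l are distinct, they satisfy L_k in 𝔐. By (∗), the values of the Int-variables of Δ_k extend to a solution of φ_k. Let val(l,k,i) be the value of u_i in this solution, and choose val arbitrarily elsewhere. This satisfies (E3) and (E4). ∎

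### C.2 Instantiation Completeness

Fix a saturated state reached from a query L. We use the following observation throughout. If a substitution makes the bracketed terms of an axiom known and its premises hold, then some disjunct of each conjunct of its conclusion holds. Indeed, an equivalent instance has been made and its clauses are verified. No negated premise holds, because E is satisfiable.

**Lemma 7 (The Scaffold Is Built).** *Let x₀, …, x_{n−1} be known terms headed by box, with n ≥ 1. Put λ = x₀::…::x_{n−1}::nil and p_k = s^k(z(λ)). Then all suffixes of λ are known, num(λ,p_k) holds for k ≤ K(n), and at(λ,x_i,p_i) holds for i < n.*

*Proof.* By (L1)–(L3) and induction on length, every suffix λ′ of λ is known, and so is every mem(x_i,λ′). By (C1) and (A1), num(λ,p₀) and suf(λ,λ,p₀) hold.

Suppose that num(λ,p_j) holds for all j ≤ k. Then (A2) and (A3) give pos(λ,x_i) ∼ p_i and at(λ,x_i,p_i) for all i ≤ min(k, n−1).

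Suppose also that k < K(n). At each time j ≤ k, every counter is at most j, and h(j) ≤ min(k, n−1). So the numeral for the first counter always matches a term pos(λ,x_i). With m = p_k, axioms (C2)–(C6) therefore simulate the first k steps of the machine. Axiom (C7) then gives num(λ,p_{k+1}).

The lemma follows by induction on k, since K(n) ≥ n. ∎

Let 𝔑 be a model of E. Choose one term t_i from each class whose box is known, giving t₀, …, t_{n−1}, and put x_i = box(t_i). By (R1) and (R2), these classes include the arguments of all known applications of uninterpreted Σ-symbols, and the values of those that are functions.

Let Δ be the diagram that contains

- G_f(v_ī, v_j) whenever f(t_ī) ∼ t_j;
- G⁺_P(v_ī) whenever P(t_ī) holds;
- G⁻_P(v_ī) whenever ¬P(t_ī) holds.

It is well-sorted. By (R1) and (R2), its atoms hold under v_i ↦ x_i. Let k be its code.

**Step 1: L_k has a T-model in which each Int-variable v_i has the value of t_i in 𝔑.** If n = 0, then L_k is empty and any member of T will do. Otherwise take λ and p_j from Lemma 7.

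The t_i lie in different classes, so (D1) gives neq(x_i,x_j) for i ≠ j. Axioms (D2)–(D4) then give live(λ).

Every n-relevant fact has a Π-derivation whose numbers are at most F(n) ≤ K(n). By (H) and induction on that derivation, the fact holds with first argument λ and with p_j in place of each number j.

Axiom (E1) gives diag(λ,p₀). Adding the atoms of Δ one at a time by (E2) gives diag(λ,p_k). By (E4), assigning to each u_i the value of val(λ,p_k,p_i) in 𝔑 solves φ_k. By (E3), this assignment agrees with t_i whenever v_i is an Int-variable of Δ. Property (∗) now gives the required model 𝔐.

**Step 2: L has a T-model.** We can fix the integer values from Step 1 by literals and apply stable infiniteness. So we may assume that each sort of 𝔐 other than Int has any finite number of spare elements.

Define η on the subterms of L that are not atoms, as follows.

- If t has sort Int, then η(t) is its value in 𝔑.
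- Otherwise, if t ∼ t_i and v_i occurs in Δ, then η(t) is the value of v_i in 𝔐.
- The remaining classes are mapped to distinct spare elements.

On sorts other than Int, the disequations of L_k ensure that η(t) = η(u) exactly when t ∼ u. On every sort, t ∼ t_i with v_i in Δ implies that η(t) is the value of v_i in 𝔐.

Interpret each free constant a of L as η(a). By induction, every such subterm t has the value η(t) in 𝔐. For an arithmetic head, this is because 𝔐 and 𝔑 agree on arithmetic. For an uninterpreted head, it follows from the corresponding atom of Δ.

It remains to check the literals of L. Arithmetic literals, including equations and disequations of sort Int, are true because they are true in 𝔑. Equations of other sorts are true because their sides are related by ∼. Disequations of other sorts are true because E is satisfiable, so their sides lie in different classes. Literals with an uninterpreted predicate are true by Δ.

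Hence L is T-satisfiable. This proves Theorem 3, and with it Theorem 1. ∎
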